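\documentclass[acmsmall,nonacm]{acmart}

\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\mathbb{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\SoS}{\mathsf{SoS}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Can Strong Relaxations Be Solved on a Subsample? The Sample Cost of Tightening a Semidefinite Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semidefinite relaxations are a standard tool for inference in graphical models, but they are expensive on large instances.
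A common shortcut is to solve them on a random subset of the variables.
For Max-Cut on a nearly regular graph of edge density $p$, a sample of $\mathrm{poly}(1/\epsilon)/p$ vertices preserves both the exact optimum and the basic semidefinite relaxation, up to an $\epsilon$ fraction of the edges.
Barak, Hardt, Holenstein and Steurer asked whether the same holds for the stronger relaxations that lie between these two.
We show that it does not.
Once the triangle inequalities, or any other non-redundant constraints on a bounded number of variables, are added, the sample complexity becomes $(2/p)^{\Theta(1/\epsilon^2)}$.
The lower bound holds for every estimator. The upper bound comes with a procedure that extends a solution of the sample to the whole graph.
Every fixed level of the sum-of-squares hierarchy beyond the basic one needs at least $(2/p)^{\Omega(\epsilon^{-1/3})}$ vertices.
Moreover, there are graphs on which the triangle inequalities are asymptotically exact, while on a sample of any constant average degree even linearly many levels err by a constant.
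Hence a polynomial-time relaxation can need exponentially more data than the NP-hard problem that it relaxes.
\end{abstract}

\keywords{Sample complexity, semidefinite programming, sum of squares, graphical models}

\maketitle

\section{Introduction}
Many learning tasks end with a discrete optimization over pairwise interactions.
Examples are clustering, community detection, and finding the most likely state of a Markov random field.
These problems are NP-hard, so they are routinely replaced by semidefinite relaxations, which are tightened with further constraints when more accuracy is needed \cite{wainwright2008,erdogdu2017}.
Tightened relaxations run in polynomial time, but the polynomial is large.
One remedy is to keep a random subset of the variables and to solve the relaxation on that subset only.

This remedy is sound only if the relaxed optimum of the sample is close to that of the full instance.
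The danger is overfitting: a solution may look good on the sample and have no counterpart on the remaining variables.
For the exact problem, small samples are known to rule this out.
This leads to two questions:
1) Does a sample that is large enough for the exact problem also suffice for its tightened relaxations?
2) If not, how many variables have to be kept?

We study these questions for Max-Cut, that is, for the most likely state of an antiferromagnetic Ising model.
Consider a graph on $N$ vertices whose degrees are all of order $pN$.
A sample needs about $1/p$ vertices before a typical sampled vertex has a neighbor.
Barak, Hardt, Holenstein and Steurer \cite{barak2011} proved that $\mathrm{poly}(1/\epsilon)/p$ vertices preserve the optimal fraction of cut edges to within $\epsilon$.
They proved the same for the basic semidefinite program (SDP) of Goemans and Williamson \cite{goemans1995}.
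For stronger programs, such as the SDP with triangle inequalities or the sum-of-squares (Lasserre) hierarchy, they obtained only \emph{weak subsampling}: a value of $1-\gamma$ on the graph implies a value between $1-\gamma-\epsilon$ and $1-\gamma/9+\epsilon$ on the sample.
They singled out as their most interesting open question whether such programs have \emph{strong subsampling}, in which the two values agree to arbitrary accuracy.
They suspected that they do not.

The question is about what happens between two ends of a hierarchy that both behave well.
It helps to view subsampling as a procedure with two phases:
\begin{itemize}
\item {\em Solving:} The relaxation is solved on the sample, which assigns a unit vector to each sampled vertex.
\item {\em Extension:} Vectors are assigned to all other vertices, so that the objective value is retained and all constraints still hold.
\end{itemize}
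For the exact problem and for the basic SDP, a new vertex may take any label or unit vector, so it can respond optimally to its sampled neighbors.
In a tightened relaxation, its vector is constrained jointly with those of all other vertices.
The one move that is always feasible is to copy the vector of a sampled vertex, and this requires the sample to contain a near-twin of almost every vertex.
Our results show that, in the worst case, a sample of this much larger size is really needed.

{\bf Our contribution.}
First, we answer the question of \cite{barak2011} in the negative, for all of these programs at once (Theorem \ref{thm:sos}).
We construct nearly regular graphs on which the SDP with triangle inequalities is asymptotically exact.
On a sample with any prescribed constant average degree, the sum-of-squares value exceeds this exact value by an absolute constant fraction of the edges.
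This remains true when the number of levels is linear in the sample size.

Second, we determine the sample size that is needed.
For the SDP with triangle inequalities, and for every other proper tightening by constraints on a bounded number of variables, it is
\[
(2/p)^{\Theta(1/\epsilon^2)}
\]
at every density $p\le 1/2$ (Theorems \ref{thm:upper} and \ref{thm:local}).
The upper bound holds for all relaxations.
For sum of squares of any fixed degree $k\ge4$, we prove a lower bound of $(2/p)^{\Omega(\epsilon^{-1/3})}$, so there the exponent is determined only up to a polynomial.
Both lower bounds apply to every estimator that sees the sample (Theorem \ref{thm:any}).

In particular, on dense graphs the exact optimum can be estimated from $O(1/\epsilon^2)$ vertices \cite{bender2026,bei2026}, whereas its relaxation by the SDP with triangle inequalities takes $2^{\Theta(1/\epsilon^2)}$.

{\bf Related literature.}
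Estimating the exact optimum of a dense instance from a sample goes back to \cite{goldreich1998}.
The sample size was reduced to about $\epsilon^{-4}$ in \cite{alon2003,mathieu2008}, and recently to $O(\epsilon^{-2})$ in \cite{bender2026,bei2026}; see \cite{he2026} for the corresponding query bounds.
Lower densities are treated in \cite{feige2002,barak2011,bhaskara2018}, large arities in \cite{bernasconi2026}, and the free energy of Markov random fields in \cite{jain2018}.
Semidefinite programs on subsamples have been analyzed for planted clustering models \cite{mixon2021,abdalla2022}.
The paper \cite{barak2011} shows that subsampling fails for the Sherali--Adams linear programs, and for strong SDPs on certain problems that are not unique games.
Neither example applies to semidefinite relaxations of Max-Cut.

Our problem is close to the construction of integrality gaps, but it asks for more.
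The sample must fool the relaxation, while the graph that it comes from must not.
Our first family of instances consists of the geometric graphs on the sphere of Feige and Schechtman \cite{feige2002}, taken at angles near $\pi/2$.
Our second family uses the pseudo-expectations for random parity constraints of Grigoriev \cite{grigoriev2001} and Schoenebeck \cite{schoenebeck2008}, composed with local functions as in Tulsiani \cite{tulsiani2009}.
The usual gadget reductions cannot be used directly, because sampling separates the vertices of a gadget.
Our gadget is designed to exploit this separation: its payoff is quadratic as a whole, while the payoffs of its single vertices correlate with a long parity.

Our problem is also close to parameter testing for graph limits.
For constant $p$, an upper bound of $2^{O(1/\epsilon^2)}$ follows from the sampling theorem of \cite{borgs2008} and Grothendieck's inequality.
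To obtain the right dependence on $p$, we run the weak regularity argument of Frieze and Kannan \cite{frieze1999} with an entropy potential, as in Fox \cite{fox2011}.
Weak regularity partitions are known to need exponentially many parts \cite{lovasz2007,conlon2012}, and the example in \cite{lovasz2007} is also a sphere.
This does not by itself bound the sample complexity of any parameter, as the exact optimum shows.

{\bf Notations.}
We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm.
For a vertex set $U$, $G[U]$ is the induced subgraph and $B[U]$ is the principal submatrix of a matrix $B$.
The cut norm of an $m\times m$ matrix is $\|B\|_\square=m^{-2}\max_{S,T\subseteq[m]}|\sum_{i\in S,j\in T}B_{ij}|$.
Logarithms are natural.
The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

\section{Methodology}\label{sec:method}
Let $G$ be a simple graph on $[N]$ with adjacency matrix $A$ and edge density $p=\sum_{i,j}A_{ij}/(N(N-1))>0$.
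For a correlation matrix $X$, that is, the Gram matrix of unit vectors $v_1,\dots,v_N$, let
\[
f(G,X)=\frac{1}{N(N-1)}\sum_{i,j}A_{ij}\,\frac{1-X_{ij}}{2}.
\]
If $X=xx^\top$ with $x\in\{\pm1\}^N$, then $f(G,X)/p$ is the fraction of edges cut by $x$.
A relaxation is a sequence $\cM=(\cM_N)_{N\ge1}$ of sets of correlation matrices, and its value is
\[
\val_\cM(G)=\max_{X\in\cM_N}f(G,X).
\]
An error of $\epsilon p$ in this value corresponds to an $\epsilon$ fraction of the edges.

\paragraph{Relaxations with local constraints}
The basic relaxation $\SDP$ allows all correlation matrices.
The exact problem $\Cut$ allows only the convex hull of the matrices $xx^\top$.
For $k\ge3$, $\Loc_k$ consists of the correlation matrices whose principal submatrices of order at most $k$ all lie in $\Cut$.
It is the basic SDP together with every valid inequality on $k$ variables.
In particular, $\Loc_3$ is the SDP with the triangle inequalities
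\begin{equation}\label{eq:triangle}
1+s_is_jX_{ij}+s_js_lX_{jl}+s_is_lX_{il}\ge0\qquad\text{for all } i,j,l \text{ and all } s\in\{\pm1\}^N.
\end{equation}

\paragraph{Relaxations with sums of squares}
For even $k$, a pseudo-expectation of degree $k$ is a linear functional $\pE$ on the functions $\{\pm1\}^N\to\R$ of degree at most $k$, such that $\pE[1]=1$ and $\pE[P^2]\ge0$ whenever $P$ has degree at most $k/2$.
The relaxation $\SoS_k$ consists of the matrices $(\pE[x_ix_j])_{i,j}$.
We have $\SoS_2=\SDP$.
The function $P=1+x_1x_2+x_2x_3+x_1x_3$ and its signed versions satisfy $P^2=4P$, so
\[
\Cut\subseteq\SoS_k\subseteq\Loc_3\subsetneq\SDP\qquad\text{for } k\ge4.
\]

\paragraph{Procedure on a sample}
Let $U_q$ be a uniformly random subset of $[N]$ of size $q$.
The natural estimate of $\val_\cM(G)$ is $\val_\cM(G[U_q])$.
Algorithm \ref{alg:sse} computes this estimate and also turns the solution of the sample into a solution of $G$.
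For the second task it uses a partition of the vertices into parts with similar connectivity.
The estimate itself does not depend on the partition.

\begin{algorithm}
\caption{Sample, Solve and Extend (SSE)}\label{alg:sse}
\begin{algorithmic}
\STATE {\bf Input:} Graph $G$, relaxation $\cM$, sample size $q$, partition $\cP=\{V_1,\dots,V_K\}$ of $[N]$.
\STATE {\bf Sampling:} Draw $U=U_q$.
\STATE {\bf Solving:} Find $X\in\cM_q$ that maximizes $f(G[U],X)$.
\STATE {\bf Extension:} Independently for each $a\in[K]$ and $i\in V_a$, draw $\pi(i)$ uniformly from $U\cap V_a$, or from $U$ if this set is empty. Set $\widetilde X_{ij}=X_{\pi(i)\pi(j)}$.
\STATE {\bf Output:} The estimate $\val_\cM(G[U])$ and the solution $\widetilde X$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees and limits in preserving the relaxed optimum}\label{sec:theory}
We first show how large $q$ must be for Algorithm \ref{alg:sse} to succeed with an arbitrary relaxation.
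We then show that the relaxations of Section \ref{sec:method} do not allow much smaller samples.

\paragraph{Conditions on the relaxation}
All relaxations in this paper satisfy the following assumption.
Its second part is the closure under renaming and identifying variables that is also required in \cite{barak2011}.

\begin{assumption}\label{asm:relax}
Each $\cM_N$ is closed and convex, and $\Cut_N\subseteq\cM_N\subseteq\SDP_N$.
For every $X\in\cM_N$ and every map $\pi:[N']\to[N]$, the matrix $(X_{\pi(i)\pi(j)})_{i,j}$ belongs to $\cM_{N'}$.
\end{assumption}

The assumption holds for $\Cut$, $\SDP$, $\Loc_k$ and $\SoS_k$.
It makes the output $\widetilde X$ of Algorithm \ref{alg:sse} feasible.
It also allows us to restrict an optimal solution of $G$ to the sample, which gives
\begin{equation}\label{eq:optimistic}
\E\,\val_\cM(G[U_q])\ge\val_\cM(G).
\end{equation}
Thus the issue is how far the estimate is biased upwards.
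The next lemma supplies the partition for the algorithm.
Let $A_\cP$ be the matrix obtained by averaging $A$ over each block $V_a\times V_b$.

\begin{lemma}\label{lem:partition}
For every graph of edge density $p$ and every $\eta\in(0,1)$, there is a partition $\cP$ with at most $(2/p)^{1/\eta^2}$ parts such that $\|A-A_\cP\|_\square\le\eta p$.
\end{lemma}

All proofs are given in Appendix \ref{sec:proof}.

\subsection{Performance of the general procedure}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds.
Suppose that $\cM$ satisfies Assumption \ref{asm:relax}, $G$ has edge density $p$, $\epsilon\in(0,1)$, and $(2/p)^{C/\epsilon^2}\le q\le N$.
Run Algorithm \ref{alg:sse} with the partition of Lemma \ref{lem:partition} for $\eta=\epsilon/40$. Then
\[
\E\,\big|\val_\cM(G[U_q])-\val_\cM(G)\big|\le\epsilon p
\qquad\text{and}\qquad
\E f(G,\widetilde X)\ge\val_\cM(G)-\epsilon p .
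\]
\end{theorem}

Theorem \ref{thm:upper} needs no condition on the degrees, and its constant does not depend on the relaxation.
Its sample size is far larger than the $\mathrm{poly}(1/\epsilon)/p$ that suffices for $\Cut$ and $\SDP$.

\subsection{Performance with local constraints}
The next result shows that this sample size becomes necessary as soon as the basic SDP is tightened by local constraints.
We call a sequence of $N$-vertex graphs $G=G_N$ \emph{nearly regular with density $p$} if all degrees are $(1+o(1))pN$.
Here and below, $o(1)$ refers to $N\to\infty$ with the other parameters fixed.

\begin{theorem}\label{thm:local}
Suppose that $\cM$ satisfies Assumption \ref{asm:relax} and $\Loc_k\subseteq\cM\ne\SDP$ for some $k\ge3$.
There are $c,\epsilon_0>0$, depending only on $\cM$, with the following property.
For all $p\in(0,1/2]$ and $\epsilon\in(0,\epsilon_0]$, there are nearly regular graphs $G$ with density $p$ such that, for all large $N$,
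\[
\E\,\val_\cM(G[U_q])\ge\val_\cM(G)+\epsilon p\qquad\text{whenever } 2\le q\le(2/p)^{c/\epsilon^2}.
\]
\end{theorem}

Theorem \ref{thm:local} covers the triangle inequalities, and any other finite family of valid inequalities, imposed on all tuples of variables, that the basic SDP does not imply.
It matches Theorem \ref{thm:upper} up to the constant in the exponent, simultaneously in $p$ and $\epsilon$.

\subsection{Performance with sums of squares}
Sum-of-squares constraints are not local, and they call for a different family of graphs.

\begin{theorem}\label{thm:sos}
There is an absolute constant $c>0$ such that the following holds.
Let $k\ge4$ be even, and let $p$, $\epsilon$ and $Q$ be given by one of two cases:
\begin{enumerate}
\item[(i)] $\epsilon=1/6000$, $p=1/(6n)$ and $Q=D/p$, where $n,D\ge1$ are integers and $k\le cD^{-2/3}n$;
\item[(ii)] $0<\epsilon\le c/k$, $p\in(0,1/2]$ and $Q=(2/p)^{c(k\epsilon)^{-1/3}}$.
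\end{enumerate}
Then there are nearly regular graphs $G$ with density $p$ such that $\val_{\Loc_3}(G)=\val_\Cut(G)+o(1)$ and, for all large $N$,
\[
\E\,\val_{\SoS_k}(G[U_q])\ge\val_{\Loc_3}(G)+\epsilon p\qquad\text{whenever } 2\le q\le Q.
\]
In particular, $\E\,\val_\cM(G[U_q])\ge\val_\cM(G)+\epsilon p$ for every $\cM$ with $\SoS_k\subseteq\cM\subseteq\Loc_3$.
\end{theorem}

Case (i) settles the question of \cite{barak2011}.
A sample of size $D/p$ has average degree about $D$, and strong subsampling asserts that the relative error tends to zero as $D$ grows, uniformly in $p$.
Instead, the error stays above an absolute constant for every $D$.
For fixed $D$, the degree $k$ may even be proportional to the sample size $6Dn$.

Case (ii) shows that the failure is not repaired by any sample size that is polynomial in $1/p$ and $1/\epsilon$.
Already for $k=4$ and $p=1/2$, one needs $2^{\Omega(\epsilon^{-1/3})}$ vertices.

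\subsection{Extension to arbitrary estimators}
One might hope to remove the bias by processing the sample differently.
Let $\cG(p)$ be the class of graphs whose degrees all lie in $[pN/2,2pN]$, where $N$ is the number of vertices.

\begin{definition}
The \emph{sample complexity} $q_\cM(p,\epsilon)$ is the least $q$ for which there is a randomized function of $N$ and the unlabeled graph $G[U_q]$ that, for every $G\in\cG(p)$ with $N\ge q$, is within $\epsilon p$ of $\val_\cM(G)$ with probability at least $2/3$.
\end{definition}

\begin{theorem}\label{thm:any}
Suppose that $\cM$ satisfies Assumption \ref{asm:relax}.
In each case below there are $c,\epsilon_0>0$, depending only on $\cM$, such that the bounds hold for all $p\in(0,1/2]$ and $\epsilon\in(0,\epsilon_0]$.
\begin{enumerate}
\item[(i)] If $\Loc_k\subseteq\cM\ne\SDP$ for some $k$, then $(2/p)^{c/\epsilon^2}\le q_\cM(p,\epsilon)\le(2/p)^{C/\epsilon^2}$.
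\item[(ii)] If $\SoS_k\subseteq\cM\subseteq\Loc_3$ for some $k$, then $(2/p)^{c/\epsilon^{1/3}}\le q_\cM(p,\epsilon)\le(2/p)^{C/\epsilon^2}$.
\end{enumerate}
\end{theorem}

The obstacle is therefore statistical: smaller samples do not contain the information.

\section{Hard Instances}\label{sec:hard}
We now describe the two families of graphs behind the lower bounds.
Both are latent variable models, so we first explain how such a model gives a finite graph.

\subsection{Latent variable models}
A \emph{graphon} is a symmetric measurable function $W:\Omega^2\to[0,1]$ on an atomless standard probability space $\Omega$.
It is \emph{$p$-regular} if $\int W(u,u')\,du'=p$ for all $u$.
The random graph $\Gr(q,W)$ is formed by drawing independent points $u_1,\dots,u_q$ and then joining each pair $i<j$ independently with probability $W(u_i,u_j)$.
We set
\[
\val_\cM(W)=\sup\iint W(u,u')\,\frac{1-X_{\pi(u)\pi(u')}}{2}\,du\,du',
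\]
where the supremum is over all $K$, all measurable $\pi:\Omega\to[K]$, and all $X\in\cM_K$.

\begin{lemma}\label{lem:finite}
Let $W$ be $p$-regular, let $\cM$ satisfy Assumption \ref{asm:relax}, fix $q\ge2$, and let $G=\Gr(N,W)$.
As $N\to\infty$, with probability tending to one, all degrees of $G$ are $(1+o(1))pN$, and
\[
\val_\cM(G)=\val_\cM(W)+o(1),\qquad
\E_{U_q}\val_\cM(G[U_q])=\E\,\val_\cM(\Gr(q,W))+o(1).
\]
\end{lemma}

\subsection{Geometric graphs on the sphere}\label{sec:sphere}
Let $\Omega$ be the unit sphere of $\R^d$ with the uniform measure, and let
\[
W_{\rm sph}(u,u')=1\{\la u,u'\ra\le-\tau\},
\]
where $\tau\ge0$ is chosen to make $W_{\rm sph}$ $p$-regular.
The latent points themselves form an SDP solution.
On a sample of size $e^{cd}$ they are pairwise almost orthogonal, so they satisfy all local constraints.
The whole sphere, in contrast, contains rotated copies of every configuration of a few vectors, including one that $\cM$ forbids.
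Every feasible solution must therefore give up a constant fraction of the advantage that the latent points have over a random cut.
That advantage is of order $\sqrt{\log(2/p)/d}$, which explains the exponent.

\begin{proposition}\label{prop:sphere}
Let $\cM$ be as in Theorem \ref{thm:local}.
There are $c,\epsilon_0>0$, depending only on $\cM$, such that for all $p\in(0,1/2]$ and $\epsilon\in(0,\epsilon_0]$ there is a dimension $d$ for which
\[
\E\,\val_\cM(\Gr(q,W_{\rm sph}))\ge\val_\cM(W_{\rm sph})+2\epsilon p\qquad\text{whenever } 2\le q\le(2/p)^{c/\epsilon^2}.
\]
\end{proposition}

\subsection{Gates with random thresholds}\label{sec:gates}
Fix an even integer $r\ge10$ and an integer $n\ge r+2$.
Put $L=2r+1$ and $\Theta=\{-2r,-2r+2,\dots,2r\}$, so that $|\Theta|=L$.
There are two kinds of vertex types.
\begin{itemize}
\item A \emph{literal} is a pair $\ell=(i,s)\in[n]\times\{\pm1\}$, and $-\ell=(i,-s)$. For $y\in\{\pm1\}^n$ we write $y_\ell=sy_i$.
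\item A \emph{gate} is a tuple $g=(\ell_0,\ell_1,\dots,\ell_{r+1},\theta)$ of literals on $r+2$ distinct variables and a threshold $\theta\in\Theta$.
\end{itemize}
A gate $g$ puts weight $w_g(\ell)$ on literal $\ell$.
The weight is $2$ on each of $\ell_1,\dots,\ell_r$, it is $1$ on $\ell_{r+1}$, it is $(L-\theta)/2$ on $\ell_0$ and $(L+\theta)/2$ on $-\ell_0$, and it is zero elsewhere.
The weights sum to $2L$, and
\begin{equation}\label{eq:field}
F_g(y):=\sum_\ell w_g(\ell)y_\ell=h_g(y)-\theta y_{\ell_0},\qquad\text{where } h_g(y)=2\sum_{t=1}^ry_{\ell_t}+y_{\ell_{r+1}}.
\end{equation}
Note that $F_g(y)$ is odd, and hence never zero.

Divide $\Omega=[0,1]$ into one interval for each type.
The literals share total mass $2/3$ equally, and the gates share total mass $1/3$ equally.
Define the symmetric function $W_0$ by
\[
W_0(g,\ell)=\frac{w_g(\ell)}{4L},\qquad W_0(\ell,-\ell)=\frac14,
\]
and $W_0=0$ on all other pairs of types.
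Each literal has mass $1/(3n)$.
Hence a gate has degree $p_0:=1/(6n)$, and a literal receives $p_0/2$ from the gates and $p_0/2$ from its negation.
So $W_0$ is $p_0$-regular, and the gate--literal edges carry two thirds of its mass.
For $p\in[p_0,1/2]$, let
\[
W_{\rm gate}=W_0+(p-p_0).
\]
Since $W_0\le1/2$, this is a $p$-regular graphon.

If the literals are labeled by $y$, the best label for a gate earns a payoff $|F_g(y)|$.
The full graph contains each tuple of literals with all $L$ thresholds.
The average of $|F_g|$ over these thresholds is a \emph{quadratic} function of $y$, and the triangle inequalities certify this exactly.
In a sample, however, each tuple appears with a single threshold.
For a single threshold, $|F_g|$ can correlate with the parity $\prod_{t=1}^ry_{\ell_t}$, and a pseudo-expectation can set all of these parities favorably at once.

\begin{proposition}\label{prop:gates}
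Let $k\ge4$ and $r\ge10$ be even, $n\ge768kr$, and $p\in[1/(6n),1/2]$.
Then $\val_{\Loc_3}(W_{\rm gate})=\val_\Cut(W_{\rm gate})$, and
\[
\E\,\val_{\SoS_k}(\Gr(q,W_{\rm gate}))\ge\val_{\Loc_3}(W_{\rm gate})+\frac{1}{72nL^2}
\qquad\text{whenever } 2\le q\le k\Big(\frac{n}{768kr}\Big)^{r/4}.
\]
\end{proposition}

\section{Conclusion, Limitations, Future Works}
Strong subsampling holds for Max-Cut and for its basic semidefinite relaxation, but it fails for the standard relaxations in between.
With local constraints the sample complexity is $(2/p)^{\Theta(1/\epsilon^2)}$, so that copying the vectors of sampled vertices is optimal up to the constant in the exponent.

Three points remain open.
1) For sum of squares of a fixed degree, we only locate the exponent between $\epsilon^{-1/3}$ and $\epsilon^{-2}$.
2) We have not optimized the constant $1/6000$, and we do not determine the best factor in the weak subsampling theorem of \cite{barak2011}.
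3) Our lower bounds concern the worst case and the value of the relaxation. They do not exclude that a tightened relaxation on a small sample is a useful estimate of the exact optimum on natural data.

\appendix

\section{Technical verifications}\label{sec:proof}
For an $m\times m$ matrix $B$ and $X\in\SDP_m$, write $[B]_X=m^{-2}\sum_{i,j}B_{ij}(1-X_{ij})/2$.
We use three known results.
\begin{enumerate}
\item[(F1)] $|[B]_X|\le5\|B\|_\square$. This follows from Grothendieck's inequality, which gives $m^{-2}|\sum_{i,j}B_{ij}X_{ij}|\le4K_G\|B\|_\square$ with $K_G<2$; see \cite{alon2006}.
\item[(F2)] If $B$ and $B'$ are symmetric with entries in $[0,1]$, then $\E\|(B-B')[U_q]\|_\square\le\|B-B'\|_\square+C_0q^{-1/4}$ for an absolute constant $C_0$. This is the first sampling lemma \cite{borgs2008}, \cite[Chapter 10]{lovasz2012}.
\item[(F3)] If $A$ is the adjacency matrix of $\Gr(N,W)$, there are random maps $\pi_N:\Omega\to[N]$, with fibers of measure $1/N$, such that $\sup_{S,T}|\iint_{S\times T}(W(u,u')-A_{\pi_N(u)\pi_N(u')})\,du\,du'|\to0$ in probability. This is the second sampling lemma, from the same sources.
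\end{enumerate}

\subsection{Performance analysis of the general procedure}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Let $\bar p=N^{-2}\sum_{i,j}A_{ij}\in[p/2,p]$.
For a partition $\cP$, let $\nu_\cP=A_\cP/(\bar pN^2)$, which is a probability distribution on $[N]^2$.
Let $\Phi(\cP)$ be its Kullback--Leibler divergence from the uniform distribution.
Since the entries of $A_\cP$ are at most one, $0\le\Phi(\cP)\le\log(1/\bar p)$.

Suppose that $\|A-A_\cP\|_\square>\eta\bar p$, with witnessing sets $S$ and $T$.
Let $\cQ$ be the refinement of $\cP$ by $S$ and $T$, which has at most four times as many parts.
The matrices $A_\cQ$ and $A$ have the same sum over $S\times T$, so $|\nu_\cQ(S\times T)-\nu_\cP(S\times T)|>\eta$.
Moreover, $\nu_\cP$ is constant on each block of $\cP$, and $\nu_\cQ$ gives each such block the same mass as $\nu_\cP$ does.
Hence, by Pinsker's inequality,
\[
\Phi(\cQ)-\Phi(\cP)=\mathrm{KL}(\nu_\cQ\,\|\,\nu_\cP)\ge2\eta^2.
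\]
Starting from the trivial partition, this process stops after at most $\log(2/p)/(2\eta^2)$ refinements.
The number of parts is then at most $4^{\log(2/p)/(2\eta^2)}\le(2/p)^{1/\eta^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\bar A=A_\cP$ and $R=A-\bar A$, and let $\bar A_{ab}$ be the value of $\bar A$ on $V_a\times V_b$.
Let $\alpha_a=|V_a|/N$ and $\beta_a=|U\cap V_a|/q$.
Fix $U$, and let $X$ be the Gram matrix of $(v_j)_{j\in U}$.
For $i\in V_a$ put $m_a=\E_\pi v_{\pi(i)}$, and let $\gamma_{ab}=\bar A_{ab}(1-\la m_a,m_b\ra)/2\in[0,1]$.
Since $\pi(i)$ and $\pi(j)$ are independent for $i\ne j$,
\[
[\bar A[U]]_X=\sum_{a,b}\beta_a\beta_b\gamma_{ab},\qquad
\E_\pi[\bar A]_{\widetilde X}\ge\sum_{a,b}\alpha_a\alpha_b\gamma_{ab}-\frac1N .
\]
The two sums differ by at most $2\|\alpha-\beta\|_1$.
By (F1),
\[
f(G[U],X)\le[\bar A[U]]_X+5\|R[U]\|_\square+\frac1q,\qquad
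f(G,\widetilde X)\ge[\bar A]_{\widetilde X}-5\|R\|_\square .
\]
Combining these bounds gives
\begin{equation}\label{eq:loss}
\val_\cM(G[U])-\E_\pi f(G,\widetilde X)\le e(U):=5\|R\|_\square+5\|R[U]\|_\square+2\|\alpha-\beta\|_1+\frac2q .
\end{equation}
We have $\mathrm{Var}(\beta_a)\le\alpha_a/q$, so $\E\|\alpha-\beta\|_1\le\sqrt{K/q}$.
By Lemma \ref{lem:partition} and (F2),
\[
\E\,e(U)\le\frac{\epsilon p}{4}+5C_0q^{-1/4}+2\sqrt{K/q}+\frac2q .
\]
Here $K\le(2/p)^{1600/\epsilon^2}$ and $(2/p)^{1/\epsilon^2}\ge\max\{2,1/(\epsilon p)\}$.
So $\E\,e(U)\le\epsilon p/2$ when $C$ is large enough.
The second claim now follows from \eqref{eq:optimistic} and \eqref{eq:loss}.

For the first claim, let $Z=\val_\cM(G[U])-\val_\cM(G)$.
Since $\widetilde X$ is feasible, \eqref{eq:loss} gives $Z_+\le e(U)$.
By \eqref{eq:optimistic}, $\E Z\ge0$.
Therefore $\E|Z|=2\E Z_+-\E Z\le\epsilon p$.
\end{proof}

\subsection{Performance analysis with local constraints}

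\begin{proof}[Proof of Lemma \ref{lem:finite}]
Each degree is binomial with parameters $N-1$ and $p$, so the first claim follows from Hoeffding's inequality and a union bound.

Let $X$ be optimal for $G$, and take $\pi_N$ from (F3).
Let $B_{ij}$ be the average of $W$ over $\pi_N^{-1}(i)\times\pi_N^{-1}(j)$.
Then $[B]_X\le\val_\cM(W)$ and $\|A-B\|_\square=o(1)$, so (F1) gives $\val_\cM(G)\le\val_\cM(W)+o(1)$.
Conversely, fix any $\pi$ and $X$ in the definition of $\val_\cM(W)$.
The matrix $(X_{\pi(u_i)\pi(u_j)})_{i,j}$ lies in $\cM_N$.
Its objective value on $G$ has the corresponding integral as its mean, and its variance is $O(1/N)$.
This proves the second claim.

Finally, $\E_{U_q}\val_\cM(G[U_q])$ is an average of bounded variables indexed by the $q$-subsets of $[N]$.
Each has mean $\E\,\val_\cM(\Gr(q,W))$, and disjoint subsets give independent variables.
So the variance of the average is $O(q^2/N)$.
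\end{proof}

We next recall two standard facts about the sphere, for $d\ge3$.
Let $t=\la u,u'\ra$ for independent uniform points $u$ and $u'$. Then
\begin{equation}\label{eq:moments}
\Pb(t\ge s)\le e^{-ds^2/2}\quad(s\ge0),\qquad
\E\,t^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)};
\end{equation}
see \cite{ball1997} for the first bound.
The second fact is the Funk--Hecke formula, together with Laplace's integral for the Gegenbauer polynomials \cite[Chapter 2]{atkinson2012}.
Let $\phi$ be a square-integrable vector-valued function on the sphere, and let $\omega_j$ be the squared $L_2$-norm of its component of spherical harmonic degree $j$.
For a uniformly random pair with $\la u,u'\ra=s$,
\begin{equation}\label{eq:funk}
\E\la\phi(u),\phi(u')\ra=\sum_{j\ge0}\omega_jP_j(s),\qquad
P_j(s)=\E\big(s+\mathrm{i}\sqrt{1-s^2}\,\zeta\big)^j,
\end{equation}
where $\zeta$ is one coordinate of a uniform unit vector in $\R^{d-1}$.
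We have $P_0=1$ and $P_1(s)=s$.
Since $s^2+(1-s^2)\zeta^2\le1$ and $\E\zeta^2=1/(d-1)$,
\begin{equation}\label{eq:gegenbauer}
|P_j(s)|\le\min\Big\{1,\ s^2+\frac1{d-1}\Big\}\qquad\text{for } j\ge2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sphere}]
Since $\cM\ne\SDP$ and the sets $\cM_m$ are closed, there are $m$, $Y\in\SDP_m$ and $\kappa\in(0,1)$ such that every matrix in $\cM_m$ differs from $Y$ by at least $2\kappa$ in some entry.
Put $\Lambda=\log(2/p)\ge\log4$ and
\[
d=\Big\lfloor\Big(\frac{\kappa}{120\epsilon}\Big)^2\Lambda\Big\rfloor .
\]
For small $\epsilon_0$, we have $d\ge\max\{m,3,\Lambda\}$.

\emph{Step 1: the inner product along an edge.}
Recall that $\Pb(t\ge\tau)=p$, and let $\mu=\E[t\mid t\ge\tau]$.
By \eqref{eq:moments},
\begin{equation}\label{eq:second}
\E[t^2\mid t\ge\tau]\le\int_0^\infty\min\{1,e^{-dx/2}/p\}\,\mathrm{d}x=\frac{2(\log(1/p)+1)}{d}\le\frac{3\Lambda}{d}.
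\end{equation}
We claim that
\begin{equation}\label{eq:mu}
\mu\ge\tfrac1{10}\sqrt{\Lambda/d}.
\end{equation}
Since $\tau\ge0$, H\"older's inequality gives $\mu\ge\E|t|\ge(\E t^2)^{3/2}/(\E t^4)^{1/2}\ge1/\sqrt{3d}$.
Now let $j=\lfloor\log_4(1/(8p))\rfloor\le d$, and suppose that $j\ge1$.
By \eqref{eq:moments},
\[
\E t^{2j}\ge\frac{j!}{(3d)^j}\ge\Big(\frac{j}{3ed}\Big)^j,\qquad
\frac{\E t^{4j}}{(\E t^{2j})^2}\le\binom{4j}{2j}\Big/\binom{2j}{j}\le4^j .
\]
By the Paley--Zygmund inequality and symmetry, $t\ge(\E t^{2j}/2)^{1/(2j)}$ with probability at least $4^{-j}/8\ge p$.
Thus $\mu^2\ge\tau^2\ge j/(6ed)$.
In all cases $\mu^2\ge\max\{1,j\}/(6ed)$.
Also $\Lambda\le(j+3)\log4\le6\max\{1,j\}$.
Since $36e<100$, this proves \eqref{eq:mu}.

\emph{Step 2: the value of the whole sphere.}
Fix $\pi:\Omega\to[K]$ and $X\in\cM_K$, with Gram vectors $v_1,\dots,v_K$.
Let $\phi(u)=v_{\pi(u)}$, so that $\sum_j\omega_j=1$.
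Write $Y$ as the Gram matrix of unit vectors $z_1,\dots,z_m\in\R^d$, and let $O$ be a uniformly random orthogonal matrix.
By Assumption \ref{asm:relax}, the Gram matrix of $\phi(Oz_1),\dots,\phi(Oz_m)$ lies in $\cM_m$, and so does its expectation $\bar Y$.
By \eqref{eq:funk},
\[
|\bar Y_{ab}-Y_{ab}|=\Big|\sum_{j\ne1}\omega_j\big(P_j(Y_{ab})-Y_{ab}\big)\Big|\le2(1-\omega_1).
\]
By the choice of $Y$, this forces $\omega_1\le1-\kappa$.
Now average \eqref{eq:funk} over the pairs with $\la u,u'\ra\le-\tau$.
Using $\omega_0\ge0$, \eqref{eq:gegenbauer} and \eqref{eq:second},
\[
-\E\big[\la\phi(u),\phi(u')\ra\,\big|\,\la u,u'\ra\le-\tau\big]\le(1-\kappa)\mu+\frac{3\Lambda}{d}+\frac1{d-1}\le(1-\kappa)\mu+\frac{5\Lambda}{d}.
\]
By \eqref{eq:mu} and the choice of $d$, $\kappa\mu\ge12\epsilon$.
For small $\epsilon_0$, $5\Lambda/d\le10(120\epsilon/\kappa)^2\le6\epsilon$.
Therefore
\begin{equation}\label{eq:fullsphere}
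\val_\cM(W_{\rm sph})\le\frac p2(1+\mu)-3\epsilon p .
\end{equation}

\emph{Step 3: the value of a sample.}
Let $\delta=1/\binom k2$, and let $X_{ij}=\la u_i,u_j\ra$ be the Gram matrix of the sampled points.
Let $\mathcal E$ be the event that $|X_{ij}|\le\delta$ for all $i\ne j$.
On $\mathcal E$, for every set $I$ of at most $k$ indices, the function
\[
x\mapsto2^{-|I|}\Big(1+\sum_{i<j,\ i,j\in I}X_{ij}x_ix_j\Big)
\]
is a probability distribution on $\{\pm1\}^I$ with second moment matrix $X[I]$.
So on $\mathcal E$ the matrix $X$ is feasible for $\Loc_k$, and hence for $\cM$.

By \eqref{eq:moments}, $\Pb(\mathcal E^c)\le q^2e^{-d\delta^2/2}$.
Put $c=\delta^2(\kappa/120)^2/16$, so that $e^{d\delta^2/8}\ge(2/p)^{c/\epsilon^2}$.
For $q\le(2/p)^{c/\epsilon^2}$ and small $\epsilon_0$, we get $\Pb(\mathcal E^c)\le(p/2)^{2c/\epsilon^2}\le\epsilon p$.
Since $f\le1$,
\[
\E\,\val_\cM(\Gr(q,W_{\rm sph}))\ge\E f(\Gr(q,W_{\rm sph}),X)-\Pb(\mathcal E^c)\ge\frac p2(1+\mu)-\epsilon p .
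\]
Comparing this with \eqref{eq:fullsphere} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Apply Lemma \ref{lem:finite} to the graphon of Proposition \ref{prop:sphere}, for each of the finitely many values of $q$.
With probability tending to one, $\Gr(N,W_{\rm sph})$ has all the required properties.
\end{proof}

\subsection{Performance analysis with sums of squares}
We prove Proposition \ref{prop:gates} through three lemmas.
The first computes the value of the full model, and the other two build a solution for the sample.
Throughout, let
\[
b=\frac{L^2+4r+1}{2L},\qquad v^*=\frac23+\frac{b}{6L}.
\]

\begin{lemma}\label{lem:full}
We have $\val_{\Loc_3}(W_{\rm gate})=\val_\Cut(W_{\rm gate})=p_0v^*+(p-p_0)/2$.
Moreover, $\E_g|F_g(y)|=b$ for every $y\in\{\pm1\}^n$, where $g$ is a uniformly random gate.
\end{lemma}

\begin{proof}
Consider any labeling of $\Omega$ by finitely many unit vectors that satisfy \eqref{eq:triangle}.
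The constant part of $W_{\rm gate}$ contributes $(p-p_0)(1-\|\bar v\|^2)/2\le(p-p_0)/2$, where $\bar v$ is the mean vector.
We show that $W_0$ contributes at most $p_0v^*$.

\emph{Step 1: one vector for each type.}
For each type independently, choose a uniform point of its interval, and give that point's vector to the whole interval.
This preserves the contribution of $W_0$ in expectation, because $W_0$ vanishes between points of the same type.
So we may assume that there is one vector $v_\ell$ for each literal and one vector $v_g$ for each gate.
Put $\rho(v,v')=(1+\la v,v'\ra)/2$.
The contribution of $W_0$ is $p_0(1-\xi)$, where
\[
\xi=\frac23\,\E\rho(v_g,v_\ell)+\frac13\,\E\rho(v_\ell,v_{-\ell}).
\]
Here $g$ is a uniform gate, and $\ell$ is drawn with probability $w_g(\ell)/(2L)$.
The marginal distribution of $\ell$ is uniform.

\emph{Step 2: opposite vectors for opposite literals.}
For each variable, choose one of its two literals at random, keep its vector, and give the other literal the negative of that vector.
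Call the resulting vectors $y_\ell$, so that $y_{-\ell}=-y_\ell$.
Each $y_\ell$ equals $v_\ell$ or $-v_{-\ell}$ with probability $1/2$ each.
By \eqref{eq:triangle}, $\rho(v_g,-v_{-\ell})\le\rho(v_g,v_\ell)+\rho(v_\ell,v_{-\ell})$.
Put $a_g=-v_g$, and read \eqref{eq:field} with vectors in place of signs. We obtain
\begin{equation}\label{eq:fold}
\xi\ge\frac23\,\E\rho(v_g,y_\ell)=\frac13\Big(1-\frac{\E\la a_g,F_g(y)\ra}{2L}\Big).
\end{equation}
The vectors $a_g$ and $y_\ell$ still satisfy \eqref{eq:triangle}, since that family of inequalities is invariant under sign changes.

\emph{Step 3: summing over the thresholds.}
Fix the literals of a gate and let $\theta$ vary.
Write $a_\theta$ for the gate vectors, $e=y_{\ell_0}$, $h=h_g(y)$, and $a=\sum_{\theta}a_\theta$.
For $\theta<\theta'$, \eqref{eq:triangle} gives
\begin{equation}\label{eq:mono}
1-\la a_\theta,e\ra+\la a_{\theta'},e\ra-\la a_\theta,a_{\theta'}\ra\ge0 .
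\end{equation}
The number of elements of $\Theta$ below $\theta$, minus the number above $\theta$, equals $\theta$.
So summing \eqref{eq:mono} over all pairs yields
\[
\binom L2+\sum_\theta\theta\la a_\theta,e\ra-\frac{\|a\|^2-L}{2}\ge0,
\qquad\text{that is,}\qquad
-\sum_\theta\theta\la a_\theta,e\ra\le\frac{L^2-\|a\|^2}{2}.
\]
Adding $\la a,h\ra\le(\|a\|^2+\|h\|^2)/2$, we get
\begin{equation}\label{eq:quadratic}
\frac1L\sum_\theta\la a_\theta,h-\theta e\ra\le\frac{L^2+\|h\|^2}{2L}.
\end{equation}
The signs of the literals of a uniform gate are independent and uniform, so $\E_g\|h\|^2=4r+1$.
Hence $\E\la a_g,F_g(y)\ra\le b$, and \eqref{eq:fold} gives $1-\xi\le v^*$.

\emph{Step 4: a cut attains the bound.}
Take any $y\in\{\pm1\}^n$.
Label each literal $\ell$ by $y_\ell$, and each gate $g$ by $-a_g$, where $a_g=\mathrm{sign}\,F_g(y)$.
Then $a_\theta e=\mathrm{sign}(he-\theta)$ is nonincreasing in $\theta$, so \eqref{eq:mono} is an equality.
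Since $he$ is an odd integer in $[-L,L]$, we have $\sum_\theta\mathrm{sign}(he-\theta)=he$, that is, $a=h$.
So \eqref{eq:quadratic} is an equality, and $\E_g|F_g(y)|=b$.
All edges between opposite literals are cut, so \eqref{eq:fold} is an equality too.
Finally, negating a literal, or all literals of a gate, negates its label. Hence the mean label is zero.
\end{proof}

For a gate $g$, let $S_g$ be the set of variables of $\ell_1,\dots,\ell_r$, and let $\chi_g(y)=\prod_{t=1}^ry_{\ell_t}$.
We attach a sign $\sigma_g$ to each sampled gate.
If $\theta=2r-4i$ for some $i\in\{0,\dots,r\}$, then $\sigma_g=(-1)^{i+1}$.
For the other thresholds, $\sigma_g$ is an independent fair sign.

\begin{lemma}\label{lem:gain}
For a uniform gate $g$ and an independent uniform $y\in\{\pm1\}^n$,
\[
\E\big[|F_g(y)|\,(1+\sigma_g\chi_g(y))\big]=b+\frac1L .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:full}, it suffices to show that $\E[|F_g|\sigma_g\chi_g]=1/L$.
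Given $g$, the signs $z_t=y_{\ell_t}y_{\ell_0}$ for $1\le t\le r+1$ are independent and uniform.
Let $j$ be the number of $t\le r$ with $z_t=-1$.
Since $r$ is even, $\chi_g=(-1)^j$.
For $\theta=2r-4i$ we have $|F_g|=|4(i-j)+z_{r+1}|$, whose mean over $z_{r+1}$ is $4|i-j|+1\{i=j\}$.
The other thresholds contribute zero. Hence
\[
\E[|F_g|\sigma_g\chi_g]=-\frac1L\Big(1+4\,\E_j\sum_{i=0}^r(-1)^{i-j}|i-j|\Big).
\]
By induction, $\sum_{s=0}^m(-1)^ss=((-1)^m(2m+1)-1)/4$.
Applying this with $m=j$ and $m=r-j$ shows that the inner sum equals $((-1)^j(r+1)-1)/2$.
Its expectation is $-1/2$, because $\E(-1)^j=0$.
This gives $1/L$.
\end{proof}

Call a list of gates \emph{expanding} if every sublist $I$ with $|I|\le6k$ satisfies $|S_I|\ge r|I|/2$, where $S_I$ is the symmetric difference of the sets $S_g$ over $g\in I$.
Part (b) of the next lemma is the construction of \cite{grigoriev2001,schoenebeck2008}.
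We include the proof because we need the local marginals and the explicit dependence on $r$.

\begin{lemma}\label{lem:pseudo}
Under the hypotheses of Proposition \ref{prop:gates}, the following hold.
\begin{enumerate}
\item[(a)] A list of at most $q$ independent uniform gates is expanding with probability at least $1-1/(12L^2)$. This remains true after conditioning on any one of the gates.
\item[(b)] For every expanding list and all signs $\sigma_g$, there is a pseudo-expectation $\pE$ of degree $k(r+2)$ on $\{\pm1\}^n$ with the following property. For every gate $g$ in the list and every function $\psi$ of its $r+2$ variables,
\[
\pE[\psi]=\E_y\big[\psi(y)(1+\sigma_g\chi_g(y))\big].
\]
The functional $\pE$ depends on the list only through the functions $\sigma_g\chi_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a sublist $I$ of size $j\le6k$, and reveal the $jr$ elements of its sets $S_g$ one at a time.
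Each equals an earlier element with conditional probability at most $jr/n$.
If there are at most $jr/4$ such repetitions, then at least $jr/2$ variables occur exactly once, so $|S_I|\ge jr/2$.
The probability of more than $jr/4$ repetitions is at most $2^{jr}(jr/n)^{jr/4}$.
The case $j=1$ cannot fail, so the total failure probability is at most
\[
\sum_{j=2}^{6k}\Big[\frac{eq}{j}\Big(\frac{16jr}{n}\Big)^{r/4}\Big]^j .
\]
The bracket is increasing in $j$.
At $j=6k$ it is at most $(e/6)\,8^{-r/4}$, by the bound on $q$, and this is at most $1/(5L)$ for $r\ge10$.
So the sum is at most $2/(25L^2)\le1/(12L^2)$.
The event depends only on the variables of the gates, and it is invariant under permutations of $[n]$.
Conditioning on one gate therefore does not change its probability.

(b) Write $y^T=\prod_{i\in T}y_i$ and $\sigma_g\chi_g=\lambda_gy^{S_g}$ with $\lambda_g\in\{\pm1\}$.
Let $\Delta=k(r+2)$.
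Expansion implies that
\begin{equation}\label{eq:short}
|I|\le6k\ \text{ and }\ |S_I|\le\Delta\quad\Longrightarrow\quad|I|\le2\Delta/r\le3k .
\end{equation}
Call a set $T$ with $|T|\le\Delta$ \emph{derivable} if $T=S_I$ for some $I$ with $|I|\le3k$.
Such an $I$ is unique: two choices $I,I'$ would give $S_{I\triangle I'}=\emptyset$ with $|I\triangle I'|\le6k$, which forces $I=I'$.
Set $\pE[y^T]=\prod_{g\in I}\lambda_g$ if $T$ is derivable in this way, and $\pE[y^T]=0$ otherwise.

For sets of size at most $\Delta/2$, write $T\sim T'$ if $T\triangle T'$ is derivable.
Suppose that $T\sim T'$ through $I$ and $T'\sim T''$ through $I'$.
Then $T\triangle T''=S_{I\triangle I'}$, and \eqref{eq:short} shows that $T\sim T''$, with
\[
\pE[y^{T\triangle T''}]=\pE[y^{T\triangle T'}]\,\pE[y^{T'\triangle T''}].
\]
Thus $\sim$ is an equivalence relation, and the matrix $(\pE[y^{T\triangle T'}])_{T,T'}$ is block diagonal.
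The block of a class with representative $T_0$ is the outer product of the vector $(\pE[y^{T\triangle T_0}])_T$ with itself.
So the matrix is positive semidefinite, and $\pE$ is a pseudo-expectation.

It remains to show that $\emptyset$ and $S_g$ are the only derivable sets among the $r+2$ variables of $g$.
Suppose that $T=S_I$ is such a set, with $I\notin\{\emptyset,\{g\}\}$.
Then $I$ and $I\triangle\{g\}$ are nonempty, and their sizes differ by one.
Expansion gives $|T|+|T\triangle S_g|\ge3r/2$.
On the other hand, $|T|+|T\triangle S_g|=r+2|T\setminus S_g|\le r+4$.
This is impossible for $r\ge10$.
So the two sides of the claimed identity agree on every monomial in the variables of $g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gates}]
The first claim is part of Lemma \ref{lem:full}.
For the second, draw the types of $q$ vertices and the signs $\sigma_g$, and let $\mathcal E$ be the event that the sampled gates form an expanding list.
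We define a matrix $X$ that is feasible for $\SoS_k$.

Outside $\mathcal E$, let $X$ be the identity matrix, which corresponds to a uniformly random cut.
On $\mathcal E$, take $\pE$ from Lemma \ref{lem:pseudo}.
Give vertex $i$ the function $x_i(y)=y_\ell$ if it is the literal $\ell$, and $x_i(y)=-\mathrm{sign}\,F_g(y)$ if it is the gate $g$.
These functions take values in $\{\pm1\}$ and have degree at most $r+2$.
Hence $P\mapsto\pE[P(x_1(y),\dots,x_q(y))]$ is a pseudo-expectation of degree $k$ on $\{\pm1\}^q$.
Let $X_{ij}=\pE[x_ix_j]$.

Given the types, the edges are independent of $X$. By exchangeability,
\begin{equation}\label{eq:pair}
\E\,\val_{\SoS_k}(\Gr(q,W_{\rm gate}))\ge(p-p_0)\,\frac{1-\E X_{12}}{2}+\E\Big[W_0(u_1,u_2)\,\frac{1-X_{12}}{2}\,1_{\mathcal E}\Big].
\end{equation}
For the first term, negate vertex $1$ if it is a literal, or negate all of its literals if it is a gate, keeping $\theta$ and $\sigma_g$.
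This preserves the distribution of the sample and the event $\mathcal E$.
It also preserves $\pE$, because $r$ is even, while it replaces $x_1$ by $-x_1$.
Hence $\E X_{12}=0$.

For the second term, we only need the pairs of types with $W_0>0$.
On $\mathcal E$, $X_{12}=-1$ for opposite literals.
For a gate $g$ and a literal $\ell$ with $w_g(\ell)>0$, Lemma \ref{lem:pseudo}(b) gives
\[
X_{12}=-\E_y\big[\mathrm{sign}(F_g(y))\,y_\ell\,(1+\sigma_g\chi_g(y))\big].
\]
These values do not depend on the other vertices.
Averaging the last one over $\ell$ with weights $w_g(\ell)/(2L)$, and then over $g$ and $\sigma_g$, gives $-(b+1/L)/(2L)$ by Lemma \ref{lem:gain}.
So the $W_0$-weighted average of the corresponding values of $(1-X_{12})/2$ is
\[
\frac13+\frac23\Big(\frac12+\frac{b+1/L}{4L}\Big)=v^*+\frac1{6L^2}.
\]
Each value being averaged lies in $[0,1]$.
At most one of the two vertices is a gate, so by Lemma \ref{lem:pseudo}(a) the event $\mathcal E$ has conditional probability at least $1-1/(12L^2)$.
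Hence the second term of \eqref{eq:pair} is at least $p_0(v^*+1/(12L^2))$.
Since $p_0=1/(6n)$, comparison with Lemma \ref{lem:full} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sos}]
We apply Lemma \ref{lem:finite} to $W_{\rm gate}$ with the relaxations $\Cut$, $\Loc_3$ and $\SoS_k$.
It then suffices to choose parameters in Proposition \ref{prop:gates} that allow all $q\le Q$ and make $1/(72nL^2)>\epsilon p$.

In case (i), take $r=10$, so that $L=21$ and $1/(72nL^2)=p/5292>\epsilon p$.
The requirement $6Dn\le k(n/(7680k))^{5/2}$ is equivalent to $(n/k)^{3/2}\ge6\cdot7680^{5/2}D$.
For small $c$, this follows from $k\le cD^{-2/3}n$, and it implies $n\ge7680k$.

In case (ii), assume that $c\le10^{-9}$.
Let $r$ be the largest even integer with $10^6kr^3\epsilon\le1$.
Then $r\ge10$ and $r/4\ge(k\epsilon)^{-1/3}/800$.
Let $n=\lceil1536kr/p\rceil$, so that $p\ge1/(6n)$ and $n/(768kr)\ge2/p$.
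All $q\le(2/p)^{r/4}$ are then allowed.
Since $n\le1537kr/p$ and $L\le2.1r$,
\begin{equation}\label{eq:twoeps}
\frac1{72nL^2}\ge\frac{2p}{10^6kr^3}\ge2\epsilon p .
\end{equation}
This completes the proof.
\end{proof}

\subsection{Performance analysis for the extension to arbitrary estimators}

\begin{proof}[Proof of Theorem \ref{thm:any}]
A graph in $\cG(p)$ has edge density between $p/2$ and $4p$.
Theorem \ref{thm:upper} with accuracy $\epsilon/12$ and Markov's inequality give both upper bounds.

For the lower bounds, we work at accuracy $2\epsilon$.
In case (i) we use Proposition \ref{prop:sphere}.
In case (ii) we use Proposition \ref{prop:gates} with the parameters that lead to \eqref{eq:twoeps}.
This gives a $p$-regular graphon $W$ such that
\[
\E\,\val_\cM(\Gr(Q,W))\ge v+4\epsilon p,\qquad v:=\val_\cM(W),\qquad Q=\big\lfloor(2/p)^{c'\epsilon^{-a}}\big\rfloor .
\]
Here $a=2$ in case (i), $a=1/3$ in case (ii), and $c'$ depends only on $\cM$.
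For any prescribed constant $C_1$, a small enough $\epsilon_0$ ensures that $Q\ge C_1/(\epsilon p)^2$ for all $p\le1/2$.
We compare two random graphs on $N$ vertices, where $N$ is a large multiple of $Q$.

The first is $G_0=\Gr(N,W)$.
By Lemma \ref{lem:finite}, with probability at least $0.99$, $G_0\in\cG(p)$ and $\val_\cM(G_0)\le v+\epsilon p/4$.

For the second, draw $H=\Gr(Q,W)$.
Changing the edges at one vertex changes $\val_\cM(H)$ by at most $2/Q$.
Exposing $H$ one vertex at a time, the bounded differences form of the Efron--Stein inequality gives $\mathrm{Var}(\val_\cM(H))\le1/Q$.
The degrees of $H$ are binomial with mean $p(Q-1)$, and $pQ\ge\sqrt{C_1Q}$.
For large $C_1$, Chebyshev's inequality and a Chernoff bound show that, with probability at least $0.99$, $H\in\cG(p)$ and $\val_\cM(H)\ge v+3\epsilon p$.
Form $G_1$ by replacing each vertex of $H$ by $N/Q$ pairwise non-adjacent copies, and each edge by a complete bipartite graph.
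By Assumption \ref{asm:relax}, all copies of a vertex may be given that vertex's vector.
So on the event above, $G_1\in\cG(p)$ and
\[
\val_\cM(G_1)\ge(1-1/Q)\,\val_\cM(H)\ge v+\tfrac52\epsilon p .
\]

Now consider an estimator that samples $s$ vertices.
Its sample from $G_0$ is distributed as $\Gr(s,W)$.
Its sample from $G_1$ has the same distribution, conditionally on containing no two copies of the same vertex.
The two distributions are therefore within total variation distance $s^2/(2Q)$.
If the estimator is accurate, its output is at most $v+\frac54\epsilon p$ with probability at least $0.66$ on $G_0$, and with probability at most $0.34$ on $G_1$.
Hence $s^2/(2Q)\ge0.32$, and $s\ge\sqrt Q/2$.
Adjusting $c$ and $\epsilon_0$ gives both lower bounds.
\end{proof}

\end{document}
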